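# Exact Metropolis–Hastings with O(1/n) Data Points per Step: The Optimal Subsampling Rate for Large Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Scalable Metropolis–Hastings (SMH) kernel of Cornish et al. (2019) uses Taylor control variates of order $k$ to target a posterior exactly while reading $O(n^{(1-k)/2})$ of the $n$ data points per step. Zhang et al. (2020) matched this rate with a lower bound for stateless acceptance tests. We show that one bit of state doubles the exponent. With the same control variates and derivative bounds, and a higher moment assumption, our kernel reads $O(n^{1-k})$ data points per step, which is $O(1/n)$ in the second-order case. It remains exact, and its asymptotic variances exceed those of full-data Metropolis–Hastings by an arbitrarily small amount. Over long runs the same rate is attained by an ordinary Markov chain with nearly the full spectral gap. We also determine the optimal number of reads for a run of $T$ steps, by proving lower bounds for all randomised algorithms with black-box access to the likelihood terms.

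## 1 Introduction

Given conditionally independent observations $y_{1:n}$ and a parameter $\theta\in\Theta=\mathbb R^d$, we wish to sample from
$$\pi(\theta)\propto p(\theta)\prod_{i=1}^n p(y_i\mid\theta).$$
Each step of the Metropolis–Hastings (MH) algorithm reads all $n$ observations. This paper asks how few reads are needed once control variates have been computed.

Approximate methods estimate the likelihood ratio from a subsample and tolerate a perturbed target; Bardenet et al. (2017) survey them. Quiroz et al. (2019, Section 3.2) observe that, with second-order control variates, a variance calculation calls for a subsample of size $O(1/n)$. Their bound on the perturbation error diverges at that size.

Among exact methods, Firefly Monte Carlo (Maclaurin & Adams, 2014) uses lower bounds on the likelihood terms and one auxiliary bit per observation. Cornish et al. (2019, Theorem 3.1) prove that SMH with Taylor expansions of order $k$ reads $O(n^{(1-k)/2})$ data points per step. Prado et al. (2024) improve the acceptance rate and the dependence on $d$, with the same dependence on $n$. Zhang et al. (2020) introduce TunaMH, whose cost is of order $\bar\lambda+\bar\lambda^2$, where $\bar\lambda$ bounds the unknown part of the log acceptance ratio. They show that this is optimal among stateless tests, and deduce a lower bound of order $n^{(1-k)/2}$ (their Corollary 1). We know of no exact method with a better exponent at a given order $k$.

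We remove the linear term from this cost by keeping state. Our results are as follows.

* The *Holding Metropolis–Hastings* (HMH) kernel makes $O(\mathbb E\bar\lambda^2)$ reads per step (Theorem 2.1). For posteriors this is $O(n^{1-k})$ (Theorem 3.1). A budget of $O(n)$ reads therefore pays for $n^k$ steps, compared with $n^{(k+1)/2}$ for SMH.
* With piecewise control variates, $T$ steps cost $O(Q(n,T))$ reads beyond the set-up of SMH (Theorem 3.2), where
$$Q(n,T):=\begin{cases}T\,n^{1-k},&T\le n^k,\\ n\,(T/n^k)^{d/(2k+2+d)},&T>n^k.\end{cases}\tag{1}$$
* If the output must itself be a Markov chain on $\Theta$ with nearly the spectral gap of MH, the extra cost is $n^{(1-k)/2}T^{1-(k+1)/d}$, up to logarithms (Theorem 3.3).
* The cost (1) is optimal up to a constant, even among inexact methods, and the extra cost is optimal up to logarithms (Theorem 3.4).

The underlying observation is simple. If control variates account for all but a fraction $\varepsilon$ of the posterior mass, it suffices to visit the remainder with frequency $\varepsilon^2$ and give each visit weight $1/\varepsilon$. Splitting a target by a lower bound comes from Firefly, which Bardenet et al. (2017) ran with Taylor bounds. Making rare, heavily weighted corrections is the principle of multilevel and multifidelity Monte Carlo (Giles, 2008; Prescott & Baker, 2020). Other borrowed tools are credited where they appear.

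Notation is collected in Section A of the Supplement, and the proofs follow it.

## 2 Holding Metropolis–Hastings

We begin with a generic target
$$\pi(\theta)\propto\hat\pi(\theta)e^{-R(\theta)},\qquad R=\sum_{i=1}^mR_i,\qquad |R_i(\theta)|\le w_i\,b(\theta).\tag{2}$$
Here $\hat\pi$ and $b$ are positive functions that can be evaluated without the data, and $w$ is a probability vector with positive entries. A *read* evaluates one term, with its derivatives if needed, at up to four points. We fix a proposal density $q$ and a tolerance $\delta\in(0,1/10]$, and write
$$\bar\lambda=b(\theta)+b(\theta'),\qquad \Delta_i=R_i(\theta)-R_i(\theta'),\qquad \hat r=\frac{\hat\pi(\theta')q(\theta',\theta)}{\hat\pi(\theta)q(\theta,\theta')}.$$

### 2.1 Transition Kernel

Define the *core* $\mathcal C=\{b\le\delta^2\}$, and let
$$W_i=(w_ib-R_i)\,\mathbb I_{\mathcal C}\in[0,2w_ib],\qquad W=\sum_iW_i\in[0,2\delta^2].$$
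We adjoin a bit $z$ and use the extended target
$$\mu(\theta,0)=\pi(\theta)e^{-W(\theta)},\qquad \mu(\theta,1)=\pi(\theta)(1-e^{-W(\theta)}),$$
whose $\theta$-marginal is $\pi$. The density $\pi_0\propto\pi e^{-W}$ has the form (2), with terms $R_i+W_i$ and the same $w$ and $b$. On the core it is proportional to $\hat\pi e^{-b}$, which requires no reads.

**Algorithm 1** (the kernel $P_{\rm HMH}$ from state $(\theta,z)$).

1. With probability $\delta$, attempt a *switch*. If $\theta\in\mathcal C$, then with probability $b(\theta)/\delta^2$ redraw $z$ from $\mu(\cdot\mid\theta)$. In all other cases keep the state.
2. Otherwise, attempt a *move*. If $z=1$, keep the state. If $z=0$, propose $\theta'\sim q(\theta,\cdot)$ and test it against $\pi_0$. Use the ordinary MH test if $\theta,\theta'\in\mathcal C$, and the Poisson test of Section 2.2 if not.

### 2.2 Poisson Subsampling Implementation

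To redraw $z$, sample $\mathrm{Poisson}(2b(\theta))$ indices from $w$, and mark each sampled index $i$ with probability $W_i(\theta)/(2w_ib(\theta))$. The number of marks is $\mathrm{Poisson}(W(\theta))$, so we set $z=0$ exactly when there are none. This is the thinning used by SMH, and it takes $2b(\theta)$ reads on average.

The *Poisson test* is that of TunaMH, applied to the remainders. For a target (2), let $\Lambda=\bar\lambda/2+\bar\lambda^2/(2\delta^2)$. Draw independent $S_i\sim\mathrm{Poisson}(w_i\Lambda-\Delta_i/2)$ and accept with probability
$$1\wedge\hat r\prod_i\left(\frac{w_i\Lambda+\Delta_i/2}{w_i\Lambda-\Delta_i/2}\right)^{S_i}.$$
We use the following pointwise version of the guarantee of Zhang et al. (2020).

**Proposition 2.1.** *The Poisson test satisfies detailed balance and accepts with probability at least $(1-\delta)\alpha_{\rm MH}(\theta,\theta')$. It can be run with at most $\bar\lambda+\bar\lambda^2/(2\delta^2)$ expected reads.*

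The *factorised variant* of HMH uses the SMH test in place of the Poisson test. For a target (2), that test accepts with probability $(1\wedge\hat r)\prod_i(1\wedge e^{\Delta_i})$. It satisfies detailed balance and takes at most $\bar\lambda$ expected reads (Cornish et al., 2019, Section 2).

### 2.3 Cost and Ergodicity

Expectations below are over $\theta\sim\pi$ and $\theta'\sim q(\theta,\cdot)$.

**Theorem 2.1.** *$P_{\rm HMH}$ is $\mu$-reversible, and the following hold.*

*(a) At stationarity, the expected number of reads per step is at most $2\delta^{-2}\,\mathbb E[\bar\lambda^2]$.*

*(b) For every $f\in L^2(\pi)$,*
$$\mathrm{var}(f,P_{\rm HMH})\le(1+3\delta)\,\mathrm{var}(f,P_{\rm MH})+8\delta\,\mathrm{var}(f,\pi).\tag{3}$$

*(c) $\mathrm{Gap}(P_{\rm HMH})\ge\frac13\min\{\mathrm{Gap}(P_{\rm MH}),\ \delta^{-1}\inf b\}$. If the right side is positive, then $P_{\rm HMH}$ is geometrically ergodic in $L^2(\mu)$.*

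*The factorised variant satisfies (a) with $\bar\lambda\wedge\bar\lambda^2$ in place of $\bar\lambda^2$. It satisfies (b) and (c) with $P_{\rm SMH}$ in place of $P_{\rm MH}$.*

The proof is in Section B. Inequality (3) requires no mixing assumption, and its constants do not depend on $d$. The bound in (c) is small when $b$ is small, because the chain occasionally holds for about $\delta/b$ steps. Section 3.3 gives a kernel without these long holds.

## 3 HMH for Bayesian Big Data

### 3.1 Control Variates

Let $Y_i\overset{\rm iid}\sim P_0$, and write the posterior as $\pi\propto e^{-U}$, where $U=\sum_{i=1}^mU_i$ and $m=O(n)$. Fix $d$ and $k\ge1$, and set
$$s=k+1,\qquad\varepsilon=n^{(1-k)/2}.$$
Let $\hat\theta$ be an estimate of the mode $\theta_{\rm MAP}$.

**Assumption $(\mathrm A_p)$.** Each $U_i$ is $s$ times continuously differentiable. There are known bounds $\bar U_i\ge\sup_{\theta,|\beta|=s}|\partial^\beta U_i(\theta)|$, with $\bar U:=\sum_i\bar U_i=O_{P_0}(n)$. Each of
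$$\mathbb E[\|\theta-\theta_{\rm MAP}\|^p\mid Y_{1:n}],\qquad \mathbb E[\|\theta-\theta'\|^p\mid Y_{1:n}],\qquad \|\hat\theta-\theta_{\rm MAP}\|^p$$
is $O_{P_0}(n^{-p/2})$.

Cornish et al. (2019) assume this with $p=k+1$. The Bernstein–von Mises conditions in their Section F.1 give posterior concentration for any order $p$ at which the prior has a finite moment.

Adding $n/m$ to each $\bar U_i$, we may assume these bounds are positive. Let $\mathcal T_c$ denote Taylor expansion of order $k$ about $c$. Taylor's theorem gives
$$|\partial^\beta(U_i-\mathcal T_cU_i)(\theta)|\le\bar U_i\,\frac{\|\theta-c\|_1^{s-|\beta|}}{(s-|\beta|)!},\qquad|\beta|\le k.\tag{4}$$
Hence (2) holds with
$$\hat\pi=e^{-\mathcal T_{\hat\theta}U},\quad R_i=U_i-\mathcal T_{\hat\theta}U_i,\quad w_i=\frac{\bar U_i}{\bar U},\quad b(\theta)=\frac{\bar U}{s!}\left(\|\theta-\hat\theta\|_1^s+n^{-s/2}\right).\tag{5}$$
The set-up is that of SMH: one pass computes $\mathcal T_{\hat\theta}U$ and an alias table for $w$. We count every read made after this set-up.

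### 3.2 Performance

Our main result is the following. Expected costs are conditional on $Y_{1:n}$.

**Theorem 3.1.** *Under $(\mathrm A_{2k+2})$, the number $N$ of reads in a stationary step of HMH with control variates (5) satisfies*
$$\mathbb E[N\mid Y_{1:n}]=O_{P_0}(n^{1-k}).$$
*The stationary law of $\theta$ is exactly $\pi$, and (3) holds for every dataset.*

*Under $(\mathrm A_p)$ with $k+1\le p\le2k+2$, the factorised variant satisfies*
$$\mathbb E[N\mid Y_{1:n}]=O_{P_0}\big(n^{(1-k)p/(2k+2)}\big).$$

See Section D for the proof. The second statement recovers the rate of Cornish et al. at $p=k+1$. For $k\ge2$ it improves that rate at every larger $p$. Their theorem reaches $n^{1-k}$ only with expansions of order $2k-1$ and bounds on derivatives of order $2k$. For $k=1$ both rates are $O(1)$, which Theorem 3.4 shows to be optimal for runs of length up to $n$.

### 3.3 Long Runs and a Kernel Without Holding

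When a run is longer than $n^k$ steps, it pays to expand about several points.

**Theorem 3.2.** *Assume $(\mathrm A_p)$ for some $p>2k+2$, and let $T=T_n\ge2$. There are piecewise Taylor control variates for which $T$ stationary steps of HMH take $O_{P_0}(Q(n,T))$ expected reads. This count includes the construction of the control variates.*

Holding can also be avoided altogether, by sharing each read among many acceptance decisions. The difficulty is to keep those decisions conditionally independent, so that the output is exactly Markov. Proposition C.1 provides a Bernoulli factory that does this.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, there is a $\pi$-reversible kernel $P_*$ on $\Theta$ with proposal $q$ and acceptance probability*
$$\alpha_*\ge(1-2\delta)\,\alpha_{\rm MH}.$$
*In particular, $\mathrm{Gap}(P_*)\ge(1-2\delta)\mathrm{Gap}(P_{\rm MH})$. From a stationary start, $T$ steps of $P_*$ can be simulated exactly with*
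$$O_{P_0}\left(1+Q(n,T)+n^{(1-k)/2}\,T^{1-(k+1)/d}\right)\tag{6}$$
*expected reads. When $d=2k+2$, the last term is multiplied by $\log^2T$.*

Both theorems are proved in Section D. If $d\ne2s$ and $T\ge\varepsilon^{-\max\{2,\,d/s\}}$, then (6) is $O_{P_0}(n^{1-k})$ per step. For example, when $k=2$ and $d\le12$, a run of $n^2$ steps takes $O_{P_0}(n)$ reads.

### 3.4 Optimality

We now consider arbitrary randomised algorithms, with unlimited memory and computation. An algorithm knows the model. It is given the bounds $\bar U_i$, all derivatives of each $U_i$ at $\hat\theta$, and one exact draw $\theta_1\sim\pi$. Its only other access to the data is through reads.

**Theorem 3.4.** *Fix $d$, $k$ and $\gamma\in(0,1]$. There are $c,C>0$ such that, whenever $Q(n,T)\ge C$, there are a model and a finite family of datasets of size $n$ with the following properties.*

*Throughout the family, one may take $\bar U_i=2$ and $\hat\theta=\theta_{\rm MAP}=0$. For the proposal $\mathrm{Normal}(0,I_d/n)$, the moment bounds in each $(\mathrm A_p)$ hold with constants depending only on $d$ and $p$, and $\mathrm{Gap}(P_{\rm MH})\ge1/2$.*

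*(a) Let $f$ be the first coordinate of $\theta$. Suppose that on every dataset an algorithm estimates $\pi(f)$ with mean squared error at most $\mathrm{var}(f,\pi)/(\gamma T)$. Then on some dataset it makes at least $c\,Q(n,T)$ expected reads.*

*(b) Suppose that on every dataset an algorithm outputs a stationary Markov chain $\theta_1,\dots,\theta_T$ whose kernel is $\pi$-reversible with spectral gap at least $\gamma$. Then on some dataset its expected number of reads is at least*
$$c\left(Q(n,T)+\frac{n^{(1-k)/2}\,T^{1-(k+1)/d}}{\log T}\right).$$

The proof is in Section E. By (3) and (B.2) below, the ergodic average of HMH satisfies the hypothesis of (a) with $\gamma=1/8$. Thus Theorem 3.2 is optimal up to a constant. So is the rate $n^{1-k}$ of Theorem 3.1 for $Cn^{k-1}\le T\le n^k$, and Theorem 3.3 is optimal up to logarithms.

These results have a limited scope. The lower bounds are minimax over the smoothness class, and particular models may be easier. We count reads, as Cornish et al. do, but every step still generates a proposal and evaluates $\hat\pi$. A gain in running time should therefore be expected only where data access dominates. We report no experiments and claim no improvement in the dependence on $d$.

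---

# Supplementary Material

## A Guide to Notation

A *sign* is a $\{-1,1\}$-valued random variable. We write $a\wedge b$ for the minimum, $a_+$ for the positive part, and $\beta$ for a multi-index. Total variation distance is $\mathrm{TV}(\nu,\nu')=\sup_E|\nu(E)-\nu'(E)|$.

For a $\mu$-reversible kernel $P$, the Dirichlet form and spectral gap are
$$\mathcal E_P(g)=\tfrac12\iint(g(x)-g(x'))^2\,\mu(dx)P(x,dx'),\qquad \mathrm{Gap}(P)=\inf_g\frac{\mathcal E_P(g)}{\mathrm{var}(g,\mu)}.$$
If $\bar f_T$ is the average of $f$ over $T$ stationary steps, then $\mathrm{var}(f,P)=\lim_T T\,\mathrm{Var}(\bar f_T)\in[0,\infty]$.

The *flow* of an acceptance probability $\alpha$ is $\Phi(\theta,\theta')=\pi(\theta)q(\theta,\theta')\alpha(\theta,\theta')$. Detailed balance means that $\Phi$ is symmetric. For MH,
$$\Phi_{\rm MH}=\pi(\theta)q(\theta,\theta')\wedge\pi(\theta')q(\theta',\theta).$$

The constants $c,C>0$ may change between occurrences. They depend only on $d,k,p,\delta,\gamma$ and the bound on $m/n$.

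## B Holding Metropolis–Hastings

### B.1 The Poisson Test

*Proof of Proposition 2.1.* Put $a_i^\pm=w_i\Lambda\pm\Delta_i/2$. Since $|\Delta_i|\le w_i\bar\lambda$, we have $0<a_i^\pm\le w_i(\Lambda+\bar\lambda/2)$. The vector $S$ can therefore be generated by thinning $\mathrm{Poisson}(\Lambda+\bar\lambda/2)$ indices drawn from $w$. This gives the cost.

Let $p^\pm$ be the product Poisson laws with means $(a_i^\pm)$. Exchanging $\theta$ and $\theta'$ exchanges these laws, and
$$\frac{p^+(S)}{p^-(S)}=e^{-\sum_i\Delta_i}\prod_i(a_i^+/a_i^-)^{S_i}.$$
The MH ratio is $\hat r e^{\sum_i\Delta_i}$, so the flow of the test is
$$\sum_S\pi(\theta)q(\theta,\theta')p^-(S)\wedge\pi(\theta')q(\theta',\theta)p^+(S).$$
This is symmetric and at least $\Phi_{\rm MH}\,(1-\mathrm{TV}(p^+,p^-))$. The Hellinger bound on total variation gives
$$\mathrm{TV}(p^+,p^-)^2\le1-\exp\Big(-\sum_i\big(\sqrt{a_i^+}-\sqrt{a_i^-}\big)^2\Big)\le\sum_i\frac{\Delta_i^2}{2w_i\Lambda}\le\frac{\bar\lambda^2}{2\Lambda}\le\delta^2.\qquad\square$$

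### B.2 Cost and Ergodic Properties

We first recall two standard facts. Let $P$ be $\mu$-reversible, and let $f$ be centred with spectral measure $e_f$. Then
$$T\,\mathrm{Var}(\bar f_T)=\int\Big(1+2\sum_{t=1}^{T-1}(1-t/T)x^t\Big)e_f(dx).$$
The integrand tends to $(1+x)/(1-x)$. It increases with $T$ when $x\ge0$, and lies in $[0,1]$ when $x<0$. Hence
$$\mathrm{var}(f,P)+\mathrm{var}(f,\mu)=\int\frac{2\,e_f(dx)}{1-x}=2\sup_{g\in L^2(\mu)}\{2\mu(fg)-\mathcal E_P(g)\},\tag{B.1}$$
and
$$T\,\mathrm{Var}(\bar f_T)\le\mathrm{var}(f,P)+\mathrm{var}(f,\mu)\le\frac{2\,\mathrm{var}(f,\mu)}{\mathrm{Gap}(P)}.\tag{B.2}$$
Comparing asymptotic variances through Dirichlet forms goes back at least to Caracciolo et al. (1990).

*Proof of Theorem 2.1.* A switch is a Gibbs update of $z$, performed with a probability that depends only on the unchanged coordinate $\theta$. It is therefore $\mu$-reversible. A move is the identity on $\{z=1\}$. On $\{z=0\}$ it is $\pi_0$-reversible, because both tests satisfy detailed balance and the choice between them is symmetric in $(\theta,\theta')$. So the mixture is $\mu$-reversible.

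(a) At $\theta\in\mathcal C$, the bit is redrawn with probability $\eta=b(\theta)/\delta$, at expected cost $2b(\theta)$. A move reads data only if one of $\theta,\theta'$ lies outside the core, in which case $\bar\lambda>\delta^2$. The expected cost is thus at most the expectation of
$$\frac{2b(\theta)^2}{\delta}\mathbb I_{\mathcal C}(\theta)+\Big(\bar\lambda+\frac{\bar\lambda^2}{2\delta^2}\Big)\mathbb I(\bar\lambda>\delta^2)\le\Big(2\delta+\frac32\Big)\frac{\bar\lambda^2}{\delta^2}\le\frac{2\bar\lambda^2}{\delta^2}.$$

(b) Let $c_0=(1-\delta)^2e^{-2\delta^2}$. Since $c_0^{-1}$ is convex in $\delta$, checking $\delta=0$ and $\delta=1/10$ shows that $c_0^{-1}\le1+3\delta$.

Moves are attempted with probability $1-\delta$, and $W\le2\delta^2$. By Proposition 2.1, the stationary flow from $(\theta,0)$ to $(\theta',0)$ is therefore at least $c_0\Phi_{\rm MH}(\theta,\theta')$.

For $g\in L^2(\mu)$, write $g(\theta,z)=g_0(\theta)+zD(\theta)$, and let $v=1-e^{-W}$. Note that $g_0\in L^2(\pi)$ and that $v$ vanishes outside $\mathcal C$. Adding the contributions of moves and switches gives
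$$\mathcal E_{\rm HMH}(g)\ge c_0\,\mathcal E_{\rm MH}(g_0)+\pi\big(\eta v(1-v)D^2\big).\tag{B.3}$$
For centred $f\in L^2(\pi)$ we have $\mu(fg)=\pi(fg_0)+\pi(fvD)$. On $\mathcal C$, maximising over $D$ gives
$$2fvD-\eta v(1-v)D^2\le\frac{f^2v}{\eta(1-v)}=f^2\,\frac{\delta(e^W-1)}{b}\le2\delta e^{2\delta^2}f^2.$$
Applying (B.1) to both kernels, we obtain
$$\mathrm{var}(f,P_{\rm HMH})+\mathrm{var}(f,\pi)\le c_0^{-1}\big(\mathrm{var}(f,P_{\rm MH})+\mathrm{var}(f,\pi)\big)+4\delta e^{2\delta^2}\mathrm{var}(f,\pi).$$
This implies (3), since $4e^{2\delta^2}\le5$.

(c) We have $\mathrm{var}(g,\mu)\le2\,\mathrm{var}(g_0,\pi)+2\pi(vD^2)$. The gap bound follows from (B.3), because $1-v\ge c_0\ge2/3$. The switch kernel is positive semidefinite, so the spectrum of $P_{\rm HMH}$ lies in $[-1+\delta,1]$. A positive gap therefore gives geometric convergence in $L^2(\mu)$.

For the factorised variant, the cost in (a) becomes
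$$\frac{2b(\theta)^2}{\delta}\mathbb I_{\mathcal C}(\theta)+\bar\lambda\,\mathbb I(\bar\lambda>\delta^2)\le(1+2\delta)\Big(\bar\lambda\wedge\frac{\bar\lambda^2}{\delta^2}\Big)\le\frac{2(\bar\lambda\wedge\bar\lambda^2)}{\delta^2}.$$
Since $W_i\ge0$, the factorised test for $\pi_0$ accepts with probability at least $e^{-W(\theta')}\alpha_{\rm SMH}$. It is used only when at most one of the two points is in the core, so that $W(\theta)+W(\theta')\le2\delta^2$. The flow for such pairs is at least $c_0\Phi_{\rm SMH}$. The same holds within the core, because $\Phi_{\rm MH}\ge\Phi_{\rm SMH}$. Thus (B.3) holds with $\mathcal E_{\rm SMH}$, and (b) and (c) follow as before. $\square$

## C Batched Simulation of Bernoulli Random Variables

Suppose a source supplies independent signs of unknown mean $x\in[-1,1]$, and we want independent signs of mean $ax$ for a known $a\in(0,1]$. Producing them one at a time in the obvious way uses $a$ source signs each. Batching lowers this to $O(a^2)$. Ben-David & Blais (2020) use a conversion of this kind when $|x|$ is known. We need it for arbitrary $x$.

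**Proposition C.1.** *An i.i.d. stream of signs of mean $ax$ can be generated on demand, with the following cost. Suppose requests are decided from previously delivered signs and independent randomness, and let $N$ be their total number. Then the expected number of source signs used is at most $104\,\mathbb E[a\sqrt N+a^2N]$.*

*Proof.* We first generate a block of $h\le a^{-2}$ signs by rejection sampling. For $\omega\in\{-1,1\}^h$, write $\sum_t\omega_t=\sigma D$ with $\sigma=\pm1$ and $D\ge0$, and let $l=(h-D)/2$. The required probability of $\omega$ is
$$2^{-h}(1-a^2x^2)^l(1+\sigma ax)^D\ \le\ G(\omega):=2^{-h}(1+a^2)^l(1+a)^D.$$
Propose $\omega$ with probability proportional to $G(\omega)$, and accept it with probability
$$\left(\frac{1-a^2x^2}{1+a^2}\right)^l\left(\frac{1+\sigma ax}{1+a}\right)^D.$$

Each of these $l+D$ factors has the form $(1+t\,\mathbb EZ)/(1+t)$ for a sign $Z$. With fresh source signs $X,X'$, take $(t,Z)=(a^2,-XX')$ for the first kind and $(t,Z)=(a,\sigma X)$ for the second. To realise a factor, generate $Z$ with probability $2t/(1+t)$, and reject only if it is generated and equals $-1$.

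Given $\omega$, a trial uses at most $2a^2h+2aD$ source signs on average. The expected number of trials is $\sum_\omega G(\omega)$. By Wald's identity, the expected cost of the block is at most
$$\sum_\omega G(\omega)(2a^2h+2aD)\le e^{1/2}\,\mathbb E_{\rm unif}\big[e^{aD}(2a^2h+2aD)\big]\le26\,a\sqrt h.$$
The last step uses Cauchy–Schwarz, with $\mathbb E_{\rm unif}e^{2aD}\le2e^2$, $\mathbb E_{\rm unif}D^2=h$ and $a^2h\le a\sqrt h$.

Now let $h_*=\lfloor a^{-2}\rfloor$. Use independent blocks of sizes $2^r\wedge h_*$ for $r=0,1,\dots$, generating each when it is first needed. Whether a block is needed is independent of its cost.

A block with $2^r\le h_*$ is needed only if $N\ge2^r$, so the square roots of the sizes of such blocks sum to at most $4\sqrt N$. At most $N/h_*\le2a^2N$ later blocks are needed, and each has expected cost at most $26$. Summing proves the claim. $\square$

## D Performance Gains

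Throughout this section we condition on the data. Put $u=\sqrt n(\theta-\hat\theta)$ and $u'=\sqrt n(\theta'-\hat\theta)$. Under $(\mathrm A_p)$, the triangle inequality shows that
$$\Gamma:=C\,(1+\bar U/n)^2\;\mathbb E\big[(1+\|u\|)^p+(1+\|u'\|)^p\big]=O_{P_0}(1).$$
The constant inside $\Gamma$ may increase between occurrences.

### D.1 A Single Expansion

*Proof of Theorem 3.1.* Since $n^{1-s/2}=\varepsilon$, definition (5) gives $b(\theta)\le C(\bar U/n)\,\varepsilon\,(1+\|u\|)^s$. For $s\le p\le2s$, it follows that
$$\mathbb E[\bar\lambda^{p/s}]\le\Gamma\varepsilon^{p/s}.$$
Taking $p=2s$ and applying Theorem 2.1 proves the first statement. The second follows from $\bar\lambda\wedge\bar\lambda^2\le\bar\lambda^{p/s}$. $\square$

### D.2 Piecewise Expansions

We use grids that become coarser in the tails, as is usual when quantising unbounded variables (Pierce, 1970). Let $\kappa=p/(2s)-1>0$, and let $\ell=\ell(\theta)$ be the least nonnegative integer with $u\in[-2^\ell,2^\ell)^d$.

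At level $j\ge0$, divide each side of this cube into $2^{(j-\lceil\kappa\ell\rceil)_+}$ equal half-open intervals. Let $c_j(\theta)\in\Theta$ correspond to the centre of the subcube containing $u$. In particular, $c_0\equiv\hat\theta$. With
$$r_j(\theta)=3d\,2^{\ell+\lceil\kappa\ell\rceil-j}/\sqrt n,$$
we have $\|\theta-c_j\|_1\le r_j/3$, and hence $\|c_j-c_{j-1}\|_1\le r_j$.

A *level-$j$ cell* is the set of all $\theta$ with a given value of $(\ell,c_j)$, where $\lceil\kappa\ell\rceil<j$. There are at most $\sum_\ell2^{(j-\kappa\ell)d}\le C2^{jd}$ such cells. On each of them, $c_j$, $c_{j-1}$ and $r_j$ are constant. Outside them, $c_j=c_{j-1}=\hat\theta$.

Set $b_j=\bar Ur_j^s$. Since $2^\ell\le2(1+\|u\|)$ and $s(1+\kappa)=p/2$,
$$b_j(\theta)=2^{-js}b_0(\theta)\le C(\bar U/n)\,\varepsilon\,2^{-js}(1+\|u\|)^{p/2}.$$
Therefore, for all $j$,
$$\mathbb E[b_j(\theta)^2+b_j(\theta')^2]\le\Gamma\varepsilon^22^{-2js},\qquad\mathbb E[b_j(\theta)+b_j(\theta')]\le\Gamma\varepsilon2^{-js}.\tag{D.1}$$

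Let $\tau=T/n^k$ and $J=\lfloor(\log_2\tau)_+/(2s+d)\rfloor$. By (4), the representation (2) holds with the same $w$ and
$$\hat\pi(\theta)=\exp\big(-\mathcal T_{c_J(\theta)}U(\theta)\big),\qquad R_i(\theta)=U_i(\theta)-\mathcal T_{c_J(\theta)}U_i(\theta),\qquad b=b_J.\tag{D.2}$$

*Proof of Theorem 3.2.* If $J=0$, no further set-up is needed. Otherwise, computing the expansions takes at most $Cm2^{Jd}\le CQ(n,T)$ reads. By Theorem 2.1(a) and (D.1), the expected cost of the run is at most
$$\Gamma T\varepsilon^22^{-2Js}=\Gamma n\tau2^{-2Js}\le\Gamma Q(n,T).\qquad\square\tag{D.3}$$

### D.3 Exact Simulation Without Holding

*Proof of Theorem 3.3.* We use the control variates (D.2). Let $M=\binom{d+k}{k}\ge2$ be the number of multi-indices with $|\beta|\le k$.

**The kernel.** Put $\mathcal C_*=\{b_J\le\delta/M\}$ and $\Delta=R(\theta)-R(\theta')$. For $\theta,\theta'\in\mathcal C_*$ we have $|\Delta|\le\delta$, and we define
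$$\alpha_*(\theta,\theta')=(1\wedge\hat r)\,e^{-\delta+\Delta/2}.\tag{D.4}$$
Its flow is a constant multiple of
$$\big(\hat\pi(\theta)q(\theta,\theta')\wedge\hat\pi(\theta')q(\theta',\theta)\big)\,e^{-(R(\theta)+R(\theta'))/2},$$
which is symmetric. Since $\alpha_{\rm MH}\le(1\wedge\hat r)e^{\Delta_+}$, we also have
$$\alpha_*\ge e^{-\delta-|\Delta|/2}\alpha_{\rm MH}\ge(1-2\delta)\alpha_{\rm MH}.$$

For all other pairs we use the Poisson test for $\pi$. Proposition 2.1 then gives reversibility and the acceptance bound everywhere. These pairs have $\bar\lambda>\delta/M$, so each costs at most $C\bar\lambda^2$ expected reads. By (D.3), their total is at most $\Gamma Q(n,T)$. It remains to simulate (D.4).

**Expanding the remainder.** Let $B$ be a cell of level $j>J$, and let $|\beta|\le k$. Define a source of signs for $(B,\beta)$ as follows. Draw $i\sim w$, and output a sign of mean
$$\frac{\partial^\beta(U_i-\mathcal T_{c_{j-1}}U_i)(c_j)}{\bar U_i\,r_j^{s-|\beta|}}.$$
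By (4), this ratio lies in $[-1,1]$. Each source sign costs one read. Let $x_{B,\beta}$ denote its overall mean.

By (4), $\mathcal T_{c_j(\theta)}U(\theta)\to U(\theta)$ as $j\to\infty$. Telescope over $j$, and expand each polynomial $\mathcal T_{c_j}U-\mathcal T_{c_{j-1}}U$ about $c_j$. This gives the absolutely convergent series
$$R(\theta)=\sum_{j>J}\sum_{|\beta|\le k}b_j(\theta)\,t_{j,\beta}(\theta)\,x_{B_j(\theta),\beta},\qquad t_{j,\beta}(\theta)=\frac{(\theta-c_j)^\beta}{\beta!\,r_j^{|\beta|}}\in[-1,1].\tag{D.5}$$
Here $B_j(\theta)$ is the level-$j$ cell containing $\theta$, and a term is zero if there is no such cell.

**Simulating the test.** We sample one random level of (D.5), following Rhee & Glynn (2015). Let $J_1=\lceil(\log_2T)/d\rceil$, and define probabilities
$$\nu_j\propto(j-J)^{-2}+(1+|j-J_1|)^{-2},\qquad j>J.$$
The normalising sum is less than $4$. For a level-$j$ cell $B$, set $a_B=Mb_j/(\delta\nu_j)$, using the constant value of $b_j$ on $B$. If $B$ meets $\mathcal C_*$, then since $s\ge2$,
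$$a_B\le4(j-J)^22^{-(j-J)s}\le1.$$
To each such $(B,\beta)$, attach an independent stream of signs of mean $a_Bx_{B,\beta}$, generated on demand by Proposition C.1.

For $\theta\in\mathcal C_*$, draw $j\sim\nu$ and a uniform $\beta$. Take the next sign from the stream $(B_j(\theta),\beta)$, or a fair sign if there is no cell. Multiply it by an independent sign of mean $t_{j,\beta}(\theta)$. By (D.5), the product has mean $R(\theta)/\delta$.

With equal probabilities, either apply this procedure at $\theta$, or apply it at $\theta'$ and negate the result. This yields a sign of mean $\Delta/(2\delta)$. Generate $\mathrm{Poisson}(2\delta)$ such signs, as in the Poisson construction of Beskos et al. (2006). They all equal $+1$ with probability
$$\exp\Big(-2\delta\Big(\frac12-\frac{\Delta}{4\delta}\Big)\Big)=e^{-\delta+\Delta/2}.$$
An independent trial with success probability $1\wedge\hat r$ completes (D.4).

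The streams are independent i.i.d. sequences. Every request takes an unused entry, from a stream chosen using only past entries and independent randomness. So each decision has the right probability conditional on the whole past trajectory. The output is therefore exactly a Markov chain with kernel $P_*$.

**Counting reads.** Let $N_{B,\beta}$ be the number of requests made to a stream of level $j$. By stationarity,
$$\mathbb EN_{B,\beta}\le\frac{T\delta\nu_j}{M}\big(\mathbb P(\theta\in B)+\mathbb P(\theta'\in B)\big).$$
Summing over the streams of level $j$ and using (D.1), we get
$$V_j:=\sum a_B^2\,\mathbb EN_{B,\beta}\le\Gamma T\varepsilon^22^{-2js}/\nu_j,\qquad\sum a_B\,\mathbb EN_{B,\beta}\le\Gamma T\varepsilon2^{-js}.$$
There are at most $C2^{jd}$ streams at this level. Cauchy–Schwarz and the inequality $\sqrt N\le N$ give
$$H_j:=\sum a_B\,\mathbb E\sqrt{N_{B,\beta}}\le\Gamma\varepsilon\min\Big\{\sqrt{T/\nu_j}\;2^{j(d/2-s)},\ T2^{-js}\Big\}.$$
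By Proposition C.1, the streams cost at most $104\sum_{j>J}(V_j+H_j)$ expected reads.

Since $1/\nu_j\le4(j-J)^2$, inequality (D.3) gives $\sum_{j>J}V_j\le\Gamma Q(n,T)$. The terms $H_j$ with $j>J_1$ sum to at most $\Gamma\varepsilon T^{1-s/d}$. For the terms with $J<j\le J_1$, there are three cases.

* If $d<2s$, use $\nu_j^{-1/2}\le2(j-J)$. The sum is at most
$$\Gamma\varepsilon\sqrt T\,2^{J(d/2-s)}\le\Gamma\big(2^{Jd}+T\varepsilon^22^{-2Js}\big)\le\Gamma(1+Q(n,T)).$$
* If $d=2s$, the same bound on $\nu_j$ gives $\Gamma\varepsilon\sqrt T\log^2T$.
* If $d>2s$, use $\nu_j^{-1/2}\le2(1+J_1-j)$. The sum is at most $\Gamma\varepsilon\sqrt T\,2^{J_1(d/2-s)}\le\Gamma\varepsilon T^{1-s/d}$.

Adding the set-up cost from Section D.2 proves (6). $\square$

## E Lower Bounds

This section proves Theorem 3.4. We use disjoint bumps, as in Bakhvalov's (1959) lower bound for randomised integration, and give each observation its own sign on every bump.

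### E.1 The Model

Fix a nonzero smooth function $\chi$ with $0\le\chi\le1$ and compact support in $(0,1)^d$. Choose $a_0\in(0,1/10]$ such that $a_0|\partial^\beta\chi|\le1$ whenever $|\beta|=s$.

For an integer $L\ge1$, divide $[1,2)^d$ into $K=L^d$ equal cubes $B_j$ with lower corners $v_j$. Put
$$\chi_j(u)=\chi(L(u-v_j)),\qquad A=a_0\varepsilon L^{-s}.$$
An observation is a vector $y_i\in\{-1,1\}^K$, with
$$U_i(\theta)=\tfrac12\|\theta\|^2-\frac An\sum_{j=1}^Ky_{ij}\,\chi_j(\sqrt n\,\theta).$$
Give $y_i$ likelihood $2^{-K-1}e^{-U_i(\theta)}$, and assign the remaining mass to one extra symbol that our datasets do not contain. Use a flat prior.

Since $(A/n)(L\sqrt n)^s=a_0$, we may take $\bar U_i=2$. The derivatives of $U_i$ at $0$ do not depend on the data. The bumps have disjoint supports, so a read reveals at most four of the bits $y_{ij}$.

In the coordinate $u=\sqrt n\,\theta$, the posterior is
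$$\pi_x(u)\propto\exp\Big(-\tfrac12\|u\|^2+A\sum_jx_j\chi_j(u)\Big),\qquad x_j=\frac1n\sum_iy_{ij}.$$
Its mode is $0$, and its ratio to the standard normal density lies in $[e^{-2A},e^{2A}]\subset[1/2,2]$. This gives the moment bounds. It also gives $\Phi_{\rm MH}(\theta,\theta')\ge\frac12\pi(\theta)\pi(\theta')$ for the stated proposal, so $\mathrm{Gap}(P_{\rm MH})\ge1/2$.

Finally, for all $x\in[-1,1]^K$ and all measurable $g$ of polynomial growth,
$$\frac cK\le\pi_x(\chi_j)\le\pi_x(B_j)\le\frac CK\wedge\frac12,\qquad\frac{\partial}{\partial x_j}\pi_x(g)=A\,\mathrm{Cov}_{\pi_x}(g,\chi_j).\tag{E.1}$$

### E.2 Estimating a Posterior Mean

*Proof of Theorem 3.4(a).* Take $L=\lceil\tau^{1/(2s+d)}\rceil$, where $\tau=T/n^k$. Then $TA^2=a_0^2n\tau L^{-2s}$. Considering $\tau\le1$ and $\tau>1$ separately gives
$$Z:=\min\{nK,\ TA^2\}\ge c\,Q(n,T).$$

Let $F(x)=\pi_x(u_1)$, where $u_1$ is the first coordinate of $u$. Replace the algorithm's free draw by a standard normal draw of $u$. By the density ratio bound, this at most doubles its mean squared error and its expected cost. We obtain an estimator $\hat F$ that depends on the data only through reads and satisfies $\mathbb E(\hat F-F)^2\le C/T$ on every dataset.

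We have $|F|\le e^{2A}-1\le1/2$, and $u_1\in[1,2]$ on the support of each $\chi_j$. By (E.1),
$$\frac{\partial F}{\partial x_j}=A\,\pi_x\big((u_1-F)\chi_j\big)\in\Big[\frac{cA}K,\frac{CA}K\Big].$$
Changing any one bit from $-1$ to $1$ thus increases $F$ by between $cA/(nK)$ and $CA/(nK)$.

Under $\mathbb P_\pm$, let all $nK$ bits be independent with mean $\pm\rho$, where $0<\rho\le1/2$. The observations are then i.i.d. A monotone coupling of the two laws changes $nK\rho$ bits on average. This and the Efron–Stein inequality give
$$\mathbb E_+F-\mathbb E_-F\ge cA\rho,\qquad\mathrm{Var}_\pm(F)\le\frac{CA^2}{nK}.$$
Test $\mathbb P_+$ against $\mathbb P_-$ by comparing $\hat F$ with the midpoint of these two means. By Chebyshev's inequality, each error probability is at most
$$\frac{C}{A^2\rho^2}\Big(\frac1T+\frac{A^2}{nK}\Big)\le\frac{C_1}{Z\rho^2}.$$
Choose $\rho^2=4C_1/Z$, which is allowed once $Q(n,T)$ exceeds a constant. Both errors are then at most $1/4$. The two laws of the transcript are therefore at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$.

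Each newly revealed bit contributes $\rho\log\frac{1+\rho}{1-\rho}\le3\rho^2$ to this divergence. If $N$ is the number of reads, the chain rule gives $1/2\le12\rho^2\,\mathbb E_+N$. Hence $\mathbb E_+N\ge cZ\ge cQ(n,T)$, and some dataset has at least this expected cost. $\square$

### E.3 Simulating a Markov Chain

We need a bound on the number of visits to a small set. The proof uses the tilted-operator method, as in Lezaud (1998).

**Lemma E.1.** *Let $P$ be $\pi$-reversible with $\mathrm{Gap}(P)\ge\gamma$, where $\gamma\in(0,1]$. The number $S$ of visits to a set $B$ in $T$ stationary steps satisfies $\mathbb Ee^{\gamma S/2}\le2e^{2T\pi(B)}$.*

*Proof.* Let $D$ be multiplication by $e^{\gamma\mathbb I_B/4}$ on $L^2(\pi)$. Then
$$\mathbb Ee^{\gamma S/2}=\langle D1,(DPD)^{T-1}D1\rangle\le2\|DPD\|^{T-1}.$$
The operator $DPD$ is self-adjoint and preserves nonnegative functions. Its norm is therefore the supremum of $\langle g,Pg\rangle$ over $g=Dh$ with $\|h\|=1$. For such $g$, we have $\pi(g)^2\le2$ and
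$$\|g\|^2=1+(1-e^{-\gamma/2})\,\pi(g^2\mathbb I_B)\le1+\gamma\,\mathrm{var}(g,\pi)+\gamma\,\pi(g)^2\pi(B).$$
Thus $\langle g,Pg\rangle\le\|g\|^2-\gamma\,\mathrm{var}(g,\pi)\le1+2\pi(B)$, which proves the claim. $\square$

*Proof of Theorem 3.4(b).* By (B.2), the ergodic average satisfies the hypothesis of (a) with $\gamma/2$. This gives the lower bound $cQ(n,T)$ on the family of Section E.2.

For the other term, take $L=\lceil T^{1/d}\rceil$, so that $T\le K\le2^dT$. Let dataset $0$ have all bits equal to $-1$. Obtain dataset $j$ from it by setting $y_{ij}=1$ for every $i$. By (E.1), the corresponding posteriors satisfy
$$\pi^j(B_j)-\pi^0(B_j)\ge cA/K,\qquad\mathrm{TV}(\pi^j,\pi^0)\le CA/K.$$

Let $S_j$ count the outputs with $\sqrt n\,\theta_t\in B_j$. Let $\zeta_j$ be the total variation distance between the laws of the output paths on datasets $0$ and $j$. Since $T\pi^j(B_j)\le C$, Lemma E.1 shows that for every $t>0$,
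$$cA\le\mathbb E_jS_j-\mathbb E_0S_j\le t\zeta_j+\mathbb E_j(S_j-t)_+\le t\zeta_j+Ce^{-\gamma t/2}.$$
Taking $t$ to be a large constant multiple of $\log(1/A)$ gives $\zeta_j\ge cA/\log(1/A)$. Since $T\varepsilon^2\ge Q(n,T)\ge1$, we have $A\ge cT^{-1/2-s/d}$. Hence $\zeta_j\ge cA/\log T$.

Run the algorithm on datasets $0$ and $j$ with the same randomness and maximally coupled initial draws. The outputs agree unless the initial draws differ or the run on dataset $0$ evaluates some term at a point of $B_j/\sqrt n$. The latter event therefore has probability at least
$$\frac{cA}{\log T}-\frac{CA}{T}\ge\frac{c'A}{\log T},$$
because $T\ge Q(n,T)$ exceeds a large constant.

A read touches at most four cubes. Summing over $j$, the expected number of reads on dataset $0$ is at least
$$\frac{c'KA}{4\log T}\ge\frac{c\,\varepsilon\,T^{1-s/d}}{\log T}.$$

Finally, place the two families in a single model by taking the disjoint union of their observation spaces and halving each likelihood. This changes no posterior. Both lower bounds hold for the combined family, and their maximum is at least half their sum. $\square$
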